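\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newtheorem{q}{Question}

\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\bF}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Beta}{\operatorname{Beta}}
\newcommand{\Gam}{\operatorname{Gamma}}
\numberwithin{equation}{section}

\begin{document}

\title[A dimension-free rate for Dempster's polytopes]{A dimension-free rate for the Gibbs sampler on Dempster's random polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Jacob, Gong, Edlefsen and Dempster \cite{JGED} gave a Gibbs sampler for the random polytopes behind Dempster's analysis of categorical data \cite{D66}. Anyone who runs it will want to know:
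\begin{enumerate}
\item How much does it slow down when the counts are large?
\item Does it slow down when there are many categories?
\end{enumerate}
Diaconis and Wang \cite{DW} settled the first question for two categories. This paper treats any number of categories. Suppose the category to be updated is chosen at random, and no count is much larger than the average. We show that the relaxation time, in sweeps, has the order of the average count. The constants do not depend on the number of categories.

Here is the setting. There are $N$ observations in $K\ge2$ categories. Category $k$ has index set $I_k$ and count $N_k=|I_k|$, with $N_1\ge\dots\ge N_K\ge1$. (Empty categories are added afterwards, see \cite[Section 4.1]{JGED}.) Let $\Delta$ be the simplex of positive probability vectors on $[K]=\{1,\dots,K\}$. For $u\in\Delta^N$ put
\[
\eta_{k\ell}=\min_{n\in I_k}u_{n\ell}/u_{nk},\qquad k\ne\ell .
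\]
A positive vector $\theta$ is \emph{feasible} if $\theta_\ell/\theta_k\le\eta_{k\ell}$ for all $k\neq\ell$. The feasible points of $\Delta$ form the polytope $\mathcal F(u)$. The target $\nu$ is the uniform distribution on $\{u:\mathcal F(u)\neq\emptyset\}$, and the lower probability of a set $\Sigma$ is $\nu(\mathcal F(u)\subset\Sigma)$.

An update of category $k$ redraws $(u_n)_{n\in I_k}$ from its conditional law given the other points. Call this kernel $P_k$. The \emph{random scan} is $P=K^{-1}\sum_kP_k$, and a \emph{sweep} is $K$ steps of it. The \emph{deterministic scan}, used in \cite{JGED}, applies the $K$ updates in a fixed order.

\section{The math problem}

For $K=2$ the deterministic scan reduces to the recursion $Z\mapsto B_1(1-B_2)Z+B_2$, with independent $B_1\sim\Beta(N_1,1)$ and $B_2\sim\Beta(1,N_2)$. Diaconis and Wang showed that its worst-case Wasserstein distance from stationarity after $t$ steps is
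\[
\frac{\max\{N_1+1,N_2\}}{N+1}\,\rho^t,\qquad \rho=\frac{N_1N_2}{(N_1+1)(N_2+1)},
\]
and asked about three or more categories. That case is also posed as an open problem in \cite[Section 3.4]{JGED}, where simulations suggest that the number of sweeps needed is stable in $K$.

We measure the rate by the relaxation time
\[
\tau=\sup_f\frac{\Var_\nu f}{\cE(f)},\qquad \cE(f)=\sum_k\cE_k(f),\qquad \cE_k(f)=\bE_\nu(f-P_kf)^2 .
\]
Thus $P$ has spectral gap $1/(K\tau)$, and $\tau$ is counted in sweeps. For $K=2$ this carries the same information as $\rho$. Indeed the recursion is reversible and acts on polynomials with eigenvalues $N_1N_2/((N_1+i)(N_2+i))$, $i\ge0$. So the two blocks have maximal correlation $\sqrt\rho$, and $\tau=1/(1-\sqrt\rho)$.

\begin{thm}\label{main}
Let $M=\min\{N_1,N-N_1\}$. For every $K\ge2$ and all counts,
\[
\frac{N-N_1}{1600\,K}\ \le\ \tau\ \le\ 10^4M .
\]
\end{thm}

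Write $\bar N=N/K$ for the average count. Since $M\le2N_1(N-N_1)/N$, the two sides differ by at most a universal constant times $N_1/\bar N$. They therefore match for all $K$ when the largest count is comparable to the average. They also match for all counts when $K$ is bounded. We have not optimized the constants. Section \ref{many} gives the consequences for Wasserstein distance and for the deterministic scan, where our bound loses a factor $K^2$.

The proof describes a polytope by one vertex, the tree of constraints that are tight there, and independent slacks. Section \ref{trees} proves a Poincar\'e inequality for the tree. Section \ref{poly} shows that $\cE$ controls the removal of edges from it. Sections \ref{upper} and \ref{lower} prove the two bounds.

\section{Random trees}\label{trees}

Fix $\theta\in\Delta$. For a vector $z$ and a set $C$, write $z(C)=\sum_{k\in C}z_k$. A \emph{forest} is a spanning rooted forest on $[K]$ with edges directed toward the roots. Let $\Phi_j$ be the component of a forest $\Phi$ with root $j$, and let
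\[
w(\Phi)=\prod_{(k\to\ell)\in\Phi}\theta_\ell .
\]
The weighted Cayley formula (see \cite{P02}) says that the forests with root set $C$ have total weight $\theta(C)$. In particular $w$ is a probability on trees, and the root has law $\theta$.

We often fix a forest $\Psi$ and sum over the remaining edges of forests containing it. This amounts to \emph{contracting} each component $C$ of $\Psi$ to one vertex of mass $\theta(C)$. Given the contracted forest, the heads of the remaining edges are independent, each with law proportional to $\theta$ on its component.

Let $\bF_j$ be the set of forests with two roots, one of which is $j$. Call the other root $c$, and write $\Phi^{+}$ for the tree $\Phi+(c\to j)$. For $\ell\ne j$, the map $\Phi\mapsto\Phi^{+}$ is a bijection from $\{\Phi\in\bF_j:\ell\notin\Phi_j\}$ onto the trees rooted at $j$. It multiplies weights by $\theta_j$, so
\begin{equation}\label{one}
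\sum_{\Phi\in\bF_j:\ \ell\notin\Phi_j}w(\Phi)=1 .
\end{equation}
Put $\beta_\ell=\min\{1/\theta_\ell,K\}$.

\begin{lem}\label{sub}
If $\sum_\ell z_\ell=0$, then
$\sum_{\Phi\in\bF_j}w(\Phi)z(\Phi_j)^2\le z_j^2+\theta_j\sum_{\ell\ne j}\beta_\ell z_\ell^2$.
\end{lem}

\begin{proof}
Write $z(\Phi_j)^2=-\sum_{m\in\Phi_j}\sum_{\ell\notin\Phi_j}z_mz_\ell$. By \eqref{one}, the terms with $m=j$ contribute $z_j^2$. For distinct $\ell,m\neq j$, let $q_{\ell m}$ be the weight of the forests with $m\in\Phi_j$ and $\ell\notin\Phi_j$. Fix the path from $m$ to $j$ and contract it. By \eqref{one} the other edges have total weight one. With $e_i$ the elementary symmetric polynomials, this gives
\[
q_{\ell m}=\theta_j\sum_{i\ge0}i!\,e_i(\theta_k:k\ne j,\ell,m)
=\theta_j\int_0^\infty\frac{\chi(t)\,dt}{(1+t\theta_\ell)(1+t\theta_m)},
\]
where $\chi(t)=e^{-t}\prod_{k\ne j}(1+t\theta_k)$. Define $q_{\ell\ell}$ by the same integral. The matrix $q$ is positive semidefinite, so $-\sum_{\ell\ne m}q_{\ell m}z_\ell z_m\le\sum_\ell q_{\ell\ell}z_\ell^2$. Finally $\chi\le1$, and $\int\chi\le K$ because $i!\,e_i\le1$. Hence $q_{\ell\ell}\le\theta_j\beta_\ell$.
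\end{proof}

Let $F$ be a function on forests. For an edge $e$ of a tree $T$, put $\nabla_e=F(T)-F(T-e)$. Define
\[
\cD=\sum_Tw(T)\sum_{e\in T}\nabla_e^2,\qquad
R_j=\sum_{\Phi\in\bF_j}w(\Phi)\big(F(\Phi^{+})-F(\Phi)\big)^2 .
\]
Keeping only the edges into the root shows that $\sum_j\theta_jR_j\le\cD$. Let $g$ be the mean of $F(T)$ under $w$, and $g_j$ its mean given that the root is $j$. Set $U_j(j)=g_j$ and
\[
U_j(\ell)=\sum_{\Phi\in\bF_j:\ \ell\notin\Phi_j}w(\Phi)F(\Phi)\quad(\ell\ne j),\qquad
\bar U_j=\sum_\ell\theta_\ell U_j(\ell).
\]
By \eqref{one}, the edge $e=(j\to\ell)$ has probability $\theta_\ell$, and $U_j(\ell)$ is the mean of $F(T-e)$ given $e\in T$. So $g-\bar U_j$ is the mean of $\nabla_e$ for the edge leaving $j$, read as zero when $j$ is the root. Hence
\begin{equation}\label{gU}
\sum_j(g-\bar U_j)^2\le\cD .
\end{equation}

\begin{lem}\label{Ulem}
We have $\sum_\ell\theta_\ell(U_j(\ell)-\bar U_j)^2\le\theta_jR_j$. In particular $(g_j-\bar U_j)^2\le R_j$. Moreover, for all real $y_\ell$,
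\begin{equation}\label{Uy}
\Big(\sum_{\ell\ne j}y_\ell\,(U_j(\ell)-\bar U_j)\Big)^2\le6\,\theta_jR_j\sum_{\ell\ne j}\beta_\ell y_\ell^2 .
\end{equation}
\end{lem}

\begin{proof}
The bijection above gives, for every $\ell$,
\[
U_j(\ell)=g_j-\sum_{\Phi\in\bF_j:\ \ell\notin\Phi_j}w(\Phi)\big(F(\Phi^{+})-F(\Phi)\big).
\]
For $y\in\mathbb R^K$ put $Y=\sum_\ell y_\ell$ and $z=y-Y\theta$. Then
\[
\sum_\ell y_\ell(U_j(\ell)-\bar U_j)=\sum_{\Phi\in\bF_j}w(\Phi)\,z(\Phi_j)\big(F(\Phi^{+})-F(\Phi)\big).
\]
By Lemma \ref{sub}, its square is at most $R_j(z_j^2+\theta_j\sum_{\ell\ne j}\beta_\ell z_\ell^2)$. The first claim follows on taking $y_\ell=\theta_\ell(U_j(\ell)-\bar U_j)$, for which $z=y$.

If instead $y_j=0$, the bracket is at most $2\theta_j(\sum\beta_\ell y_\ell^2+Y^2)$. Since $\sum1/\beta_\ell\le2$, we have $Y^2\le2\sum\beta_\ell y_\ell^2$, which gives \eqref{Uy}.
\end{proof}

\begin{prop}\label{treeP}
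For every $K$, $\theta$ and $F$, we have $\Var_wF(T)\le4\cD$.
\end{prop}

\begin{proof}
For a forest $\Psi$, let $\phi(\Psi)$ and $\cD_\Psi$ be the conditional means of $F(T)$ and of $\sum_{e\in T\setminus\Psi}\nabla_e^2$, given $T\supset\Psi$. We first show
\begin{equation}\label{local}
\sum_{e\notin\Psi}\bP(e\in T\mid T\supset\Psi)\big(\phi(\Psi+e)-\phi(\Psi)\big)^2\le4\cD_\Psi .
\end{equation}
Contract $\Psi$ and average $F$ over the heads of the remaining edges. Mark the quantities for this new function with a hat. Jensen's inequality gives $\hat\cD\le\cD_\Psi$.

Let $j$ be a root of $\Psi$, and view $\hat U_j$ as a function on $[K]$ that is constant on components. For $\ell\notin\Psi_j$ the edge $e=(j\to\ell)$ has conditional probability $\theta_\ell$, and
\[
\phi(\Psi+e)=\hat U_j(\ell)+\delta_j(\ell),\qquad\delta_j(\ell)=\bE[\nabla_e\mid T\supset\Psi+e].
\]
Put $\delta_j=0$ on $\Psi_j$, a set whose mass is the conditional probability that $j$ is the root of $T$. Then $\hat U_j+\delta_j$ has $\theta$-mean $\phi(\Psi)$. By Lemma \ref{Ulem}, its variance is at most $2\theta(\Psi_j)\hat R_j+2\sum_\ell\theta_\ell\delta_j(\ell)^2$. The sum over $j$ is at most $2\hat\cD+2\cD_\Psi$, which proves \eqref{local}.

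Now reveal the $K-1$ edges of $T$ in uniformly random order, and let $\Psi^i$ consist of the first $i$. Then $\phi(\Psi^i)$ is a martingale. By \eqref{local}, the increment after time $i$ has variance at most $4\,\bE\cD_{\Psi^i}/(K-1-i)=4\cD/(K-1)$. Sum over $i$.
\end{proof}

\section{From polytopes to trees}\label{poly}

Generate independent uniform points $u_n$ by normalizing vectors of standard exponentials $E_{n\ell}$, and put $A_k=\sum_{n\in I_k}E_{nk}$. Call $(A_k,(\eta_{k\ell})_{\ell\ne k})$ \emph{row} $k$. The rows are independent, $A_k\sim\Gam(N_k)$, and given $A_k$ the $\eta_{k\ell}$ are independent exponentials of rate $A_k$. We obtain $\nu$ by conditioning on the event $\Omega$ that a feasible vector exists. By \cite[Proposition 3.1]{JGED}, $\Omega$ says that every directed cycle has $\eta$-product at least one. From now on $\bE$ refers to the conditioned law.

Let $D(k,r)$ be the least $\eta$-product of a path from $k$ to $r$, with $D(r,r)=1$. Every feasible $\theta$ has $\theta_k\ge\theta_r/D(k,r)$. The point $v^r\in\Delta$ proportional to $1/D(\cdot,r)$ is feasible, and it does not depend on row $r$. Almost surely the minimal paths to $r$ are unique and form a tree $T^r$. Note also that feasible vectors are closed under scaling and under coordinatewise maxima.

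For $\theta\in\Delta$, say that row $k$ is \emph{free at $\theta$} if it has the law
\[
A_k=\theta_kG_k,\qquad\eta_{k\ell}=\theta_\ell/\theta_k+\xi_\ell/A_k,
\]
where $G_k\sim\Gam(N_k)$ and the $\xi_\ell$ are standard exponentials, all independent. Say that it is \emph{tied to $\ell$} if instead $G_k\sim\Gam(N_k+1)$ and $\xi_\ell=0$.

These laws arise as follows. Before conditioning, and given $A_k$, the vector $\theta$ satisfies the constraints of row $k$ with probability $e^{-A_k(1-\theta_k)/\theta_k}$. So this event has probability $\theta_k^{N_k}$, and given the event the row is free. Asking also for equality at $\ell$, as a density in $\log\eta_{k\ell}$, inserts a factor $G_k\theta_\ell$. This gives mass $N_k\theta_\ell\theta_k^{N_k}$ and the tied law.

For a forest $\Phi$, let $\bE_{\theta,\Phi}$ refer to independent rows, tied along the edges of $\Phi$ and free at its roots. Let $\pi$ be the Dirichlet$(N_1,\dots,N_K)$ law.

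\begin{lem}\label{law}
For a tree $T$ with root $r$,
\[
\bP(v^r\in d\theta,\ T^r=T)=\frac N{N_r}\,w(T)\,\pi(d\theta),
\]
and the conditional law of the rows is that of $\bE_{\theta,T}$. Before conditioning, $\Omega$ has probability $\prod_kN_k!/N!$.
\end{lem}

\begin{proof}
Define $\theta$ by requiring equality in the constraints on the edges of $T$. Up to null sets, $\Omega\cap\{T^r=T\}$ is the event that this $\theta$ is feasible, and then $\theta=v^r$. The linear map from $(\log\eta_e)_{e\in T}$ to $(\log(\theta_k/\theta_r))_{k\ne r}$ has determinant $\pm1$. So in the latter coordinates the unconditioned density is
\[
w(T)\prod_{k\ne r}N_k\prod_k\theta_k^{N_k}.
\]
In these coordinates $\pi$ has density $\Gamma(N)\prod_k\theta_k^{N_k}/\prod_k\Gamma(N_k)$. Sum over $T$, using $\sum w(T)=\theta_r$, and integrate. This gives the probability of $\Omega$, and dividing by it gives the formula.
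\end{proof}

So if $r$ is drawn independently with probabilities $N_r/N$, then $\theta=v^r$ has law $\pi$, and given $\theta$ the tree $T^r$ has law $w$. Now fix a bounded function $f$ of $\eta$. We use the notation of Section \ref{trees} for
\[
F(\Phi)=\bE_{\theta,\Phi}f ,
\]
so that $g,g_j,U_j,R_j,\cD$ become functions of $\theta$. Let $\partial_\ell$ denote the derivative in the logarithm of the $\ell$th coordinate. Functions on $\Delta$ are extended to be homogeneous of degree zero.

\begin{lem}\label{flux}
For smooth $H$ with compact support in $\Delta$,
\[
\int(N\theta_jg_j-N_jg)H\,d\pi=-\sum_{\ell\ne j}\int U_j(\ell)\,\partial_\ell H\,d\pi .
\]
\end{lem}

\begin{proof}
Fix $r\ne j$. Join $v^r$ to $v^j$ by the feasible curve
\[
\theta_\ell(t)\propto\max\{1/D(\ell,r),\ e^t/D(\ell,j)\},\qquad-\log D(j,r)<t<\log D(r,j).
\]
For almost every $t$, the constraints that hold with equality form a forest $\Phi(t)$ with roots $j$ and $r$. In it each vertex follows its minimal path to the root that attains the maximum. The derivative of $H(\theta(t))$ is $\sum_{\ell\in\Phi(t)_j}\partial_\ell H$.

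Conversely, fix such a forest $\Phi$, and define $\theta$ by equality on its edges and $\theta_j/\theta_r=e^t$. If this $\theta$ is feasible, then $\theta_\ell\ge\max\{\theta_r/D(\ell,r),\theta_j/D(\ell,j)\}$, and following $\Phi$ shows equality. So, up to null sets, $\theta$ is feasible exactly when $\Omega$ holds, $t$ is in the range above and $\Phi(t)=\Phi$. The change of variables in Lemma \ref{law}, with $t$ in place of the missing edge, now gives
\[
\bE\big[f\,(H(v^j)-H(v^r))\big]=\frac N{N_jN_r}\int\sum_{\Phi\text{ with roots }j,r}w(\Phi)F(\Phi)\sum_{\ell\in\Phi_j}\partial_\ell H\,d\pi .
\]
By Lemma \ref{law}, the left side is $N\int(\theta_jg_j/N_j-\theta_rg_r/N_r)H\,d\pi$. Multiply by $N_jN_r/N$, sum over $r$, and use $\sum_\ell\partial_\ell H=0$.
\end{proof}

Next we relate edge removal to the sampler. We use an identity of Efron and Johnstone \cite{EJ}. If $S$ has a continuous law, $\phi(S)$ is square integrable, and $\bar\phi(s)=\bE[\phi(S)\mid S\ge s]$, then
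\begin{equation}\label{EJ}
\bE\big(\phi(S)-\bar\phi(S)\big)^2=\Var\phi(S).
\end{equation}
For $c\ne r$, let $B_c^rf$ be the average of $f$ when row $c$ is replaced by a row that is free at the current $v^r$. Let $\tilde B_c^rf$ be the same average with $A_c$ kept, so that only the $\xi_\ell$ are redrawn.

\begin{lem}\label{hardy}
We have $\bE(f-B_c^rf)^2=\cE_c(f)$ and $\bE(f-\tilde B_c^rf)^2\le\cE_c(f)$.
\end{lem}

\begin{proof}
Condition on the other rows. They determine $b_\ell=1/D(\ell,c)$, and also the least product $D^r_\ell$ of a path from $\ell$ to $r$ avoiding $c$. Row $c$ has its original law conditioned on $\eta_{c\ell}\ge b_\ell$ for all $\ell\ne c$. Put $S=D(c,r)=\min_\ell\eta_{c\ell}D_\ell^r$. Then $D(\ell,r)=\min\{D^r_\ell,S/b_\ell\}$, so
\[
v^r_\ell/v^r_c=\max\{S/D^r_\ell,\ b_\ell\}.
\]
Hence $v^r$ satisfies the constraints of an independent copy of row $c$ exactly when the copy has $S'\ge S$. With $\phi(S)=\bE[f\mid S]$, this says $B_c^rf=\bar\phi(S)$. By \eqref{EJ},
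\[
\bE(f-\bar\phi(S))^2=\bE(f-\phi(S))^2+\Var\phi(S)=\Var f .
\]
Averaging over the other rows gives the first claim. For the second, condition on $A_c$ as well.
\end{proof}

The second inequality below is what removes the dependence on $K$. The first controls $R_j$ only with weight $\theta_j$. The second controls it with a weight that is typically of order one.

\begin{prop}\label{energy}
\[
\int\cD\,d\pi\le\cE(f),\qquad\sum_j\int\frac{N\theta_j}{N_j+N\theta_j}\,R_j\,d\pi\le9\,\cE(f).
\]
\end{prop}

\begin{proof}
Let $T$ have root $r$, and let $e$ be the edge leaving $c$. Then $\nabla_e=\bE_{\theta,T}[f-B_c^rf]$. Define $\tilde\nabla_e=\bE_{\theta,T}[f-\tilde B_c^rf]$. Lemmas \ref{law} and \ref{hardy} and Jensen's inequality give the first claim, and the same bound with $\tilde\nabla$ in place of $\nabla$.

For a root $c$ of a forest $\Phi$, put $\kappa(\Phi,c)=\bE_{\theta,\Phi}[(G_c/N_c-1)f]$. Size biasing turns $\Gam(N_c)$ into $\Gam(N_c+1)$, so
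\begin{equation}\label{split}
\nabla_e=\tilde\nabla_e+\kappa(T-e,c).
\end{equation}
Let $\tilde R_j$ be defined like $R_j$, using $\tilde\nabla_{c\to j}$ on $\Phi^+$. Let $R_j'=\sum_{\Phi\in\bF_j}w(\Phi)\kappa(\Phi,c)^2$. By \eqref{split} and Cauchy--Schwarz,
\[
\frac{N\theta_j}{N_j+N\theta_j}R_j\le\frac{N\theta_j}{N_j}\tilde R_j+R_j' .
\]
We bound the two resulting sums by $\cE(f)$ and $8\cE(f)$.

\emph{The first sum.} By Lemma \ref{law} it equals
\begin{equation}\label{roots}
\sum_c\sum_{j\ne c}\bE\big[\mathbf 1\{(c\to j)\in T^j\}\,\tilde\nabla_{c\to j}^2\big],
\end{equation}
with $\tilde\nabla_{c\to j}$ evaluated at $(v^j,T^j)$. Fix $c$, and condition on $A_c$ and the other rows. In the notation of the last proof, the variables $s_\ell=\eta_{c\ell}/b_\ell$ are independent, with constant hazards $A_cb_\ell$ on $[1,\infty)$. Consider the events
\[
C_j(t)=\{D(c,j)\ge b_jt\}=\{s_\ell\ge\lambda_{j\ell}t\text{ for all }\ell\ne c\},\qquad
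\lambda_{j\ell}=\frac{D(\ell,c)}{D^j_\ell\,D(j,c)} .
\]
The edge $c\to j$ lies in $T^j$ exactly on $C_j(s_j)$. Here $\lambda_{jj}=1$, and $\lambda_{j\ell}\le1$ by the triangle inequality for $D$. Therefore all the processes $\mathbf 1_{C_j(t)}$ are predictable in a single filtration, the one generated by the indicators $\mathbf 1\{s_\ell\le t\}$. Put
\begin{align*}
\psi_j(t)&=\bE[f\mid C_j(t),\ s_j=t]-\bE[f\mid C_j(t)],\\
X_j&=\psi_j(s_j)\mathbf 1_{C_j(s_j)}-A_cb_j\int_1^\infty\psi_j(t)\mathbf 1_{C_j(t)}\,dt .
\end{align*}
Then $X_j$ is the integral of a bounded predictable process against the compensated jump of $s_j$. No two jumps coincide, so the $X_j$ are centered and orthogonal. The density of $\{s_j\in dt\}\cap C_j(t)$ is $A_cb_j\bP(C_j(t))$, whence
\[
\bE[fX_j]=\bE\big[\psi_j(s_j)^2\mathbf 1_{C_j(s_j)}\big]=\bE X_j^2 .
\]
By Bessel's inequality, the sum of these over $j$ is at most the conditional variance of $f$. That variance has mean at most $\cE_c(f)$.

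On $C_j(s_j)$, the pair $(v^j,T^j)$ is determined by $s_j$ and the other rows, and $\psi_j(s_j)$ is the conditional mean of $f-\tilde B_c^jf$. So $\tilde\nabla_{c\to j}$ is a further conditional mean of $\psi_j(s_j)$. By Jensen's inequality, \eqref{roots} is at most $\cE(f)$.

\emph{The second sum.} A two-root forest is completed to a tree by sending either root into the other component. The weights of these extra edges add up to one. So, with $r$ the root of $T$,
\[
\sum_jR_j'=\sum_Tw(T)\sum_{e=(k\to\ell)\in T}\big(\kappa(T-e,k)^2+\kappa(T-e,r)^2\big).
\]
By \eqref{split}, the terms $\kappa(T-e,k)^2$ integrate to at most $4\cE(f)$. Under $\bE_{\theta,T}$, the variable $G_r/N_r-1$ is centered, has variance $1/N_r$, and is independent of $P_rf$. Hence
\[
\kappa(T-e,r)^2=\big(\bE_{\theta,T}[(G_r/N_r-1)(B_k^rf-P_rf)]\big)^2\le\frac{\bE_{\theta,T}(B_k^rf-P_rf)^2}{N_r}.
\]
By Lemmas \ref{law} and \ref{hardy}, these terms integrate to at most
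\[
\frac1N\sum_r\sum_{k\ne r}2\big(\cE_k(f)+\cE_r(f)\big)=\frac{4(K-1)}N\,\cE(f)\le4\cE(f).\qedhere
\]
\end{proof}

\section{The upper bound}\label{upper}

It remains to control the position of the vertex.

\begin{prop}\label{macro}
We have $\Var_\pi g\le9961\,M\,\cE(f)$.
\end{prop}

\begin{proof}
Write $\cE=\cE(f)$. Let $\theta\sim\pi$ and $\Lambda\sim\Gam(N)$ be independent, and put $x=\Lambda\theta$. The $x_j$ are independent $\Gam(N_j)$ variables. The operator $\cL_j=\partial_j+N_j-x_j$ is minus the adjoint of $\partial_j$.

For $H\in C_c^\infty((0,\infty)^K)$, apply Lemma \ref{flux} to $\bE[H(x)\mid\theta]$. Its $\partial_\ell$ derivative is $\bE[\partial_\ell H-\theta_\ell\sum_m\partial_mH\mid\theta]$. Also $\bE[(\Lambda-N)H\mid\theta]=\bE[\sum_m\partial_mH\mid\theta]$. This gives
\[
\bE[(x_jg_j-N_jg)H]=\bE\Big[\bar U_j\sum_m\partial_mH\Big]-\sum_{\ell\ne j}\bE[U_j(\ell)\partial_\ell H],
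\]
which we rearrange as
\begin{equation}\label{stein}
\begin{split}
\bE[g\,\cL_jH]={}&\bE[(g-\bar U_j)\partial_jH]+\bE[x_j(g_j-g)H]\\
&+\sum_{\ell\ne j}\bE[(U_j(\ell)-\bar U_j)\partial_\ell H].
\end{split}
\end{equation}

Given $h\in C_c^\infty((0,\infty)^K)$, put
\[
H_j=\frac{\partial_jh}{\bar N+x_j},\qquad\cA h=\sum_j\cL_jH_j,\qquad Q_{j\ell}=\bE[\cL_jH_j\,\cL_\ell H_\ell],
\]
and $Q=\sum_{j,\ell}Q_{j\ell}=\bE(\cA h)^2$. Integration by parts gives
\[
Q_{jj}=\bE(\partial_jH_j)^2+\bE\,x_jH_j^2,\qquad
Q_{j\ell}=\bE\frac{(\partial_j\partial_\ell h)^2}{(\bar N+x_j)(\bar N+x_\ell)}\quad(j\ne\ell).
\]
So all $Q_{j\ell}\ge0$. Since $(N_j-x_j)H_j=\cL_jH_j-\partial_jH_j$ and $(N_j+x_j)^2=(N_j-x_j)^2+4N_jx_j$,
\begin{equation}\label{mom}
\bE(N_j-x_j)^2H_j^2\le4Q_{jj},\qquad\bE(N_j+x_j)^2H_j^2\le8N_jQ_{jj}.
\end{equation}
Jensen's inequality, in $\Lambda$ and in $1/\Lambda$ respectively, gives
\begin{equation}\label{jen}
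\bE\Big[\frac{x_j}{N_j+x_j}\,\Big|\,\theta\Big]\le\frac{N\theta_j}{N_j+N\theta_j},\qquad
\bE\Big[\frac{N\theta_j}{N_j+x_j}\,\Big|\,\theta\Big]\le\frac{2N\theta_j}{N_j+N\theta_j},
\end{equation}
where we used $\bE\Lambda^{-1}=1/(N-1)\le2/N$. Take $H=H_j$ in \eqref{stein} and sum over $j$. This writes $\bE[g\,\cA h]$ as $S_1+S_2+S_3$, in the order displayed.

\emph{The first term.} By \eqref{gU} and Proposition \ref{energy}, $S_1^2\le\cE Q$.

\emph{The third term.} Use \eqref{Uy} with $y_\ell=\partial_\ell H_j$, and note that $\beta_\ell(\bar N+x_\ell)\le N+\Lambda$. By Cauchy--Schwarz, \eqref{jen} and Proposition \ref{energy},
\begin{align*}
S_3^2&\le6\sum_j\bE\Big[\frac{x_j+N\theta_j}{N_j+x_j}R_j\Big]\cdot\sum_j\sum_{\ell\ne j}\bE\Big[\frac{N_j+x_j}{\bar N+x_\ell}(\partial_\ell H_j)^2\Big]\\
&\le162\,\cE\cdot\frac{N_1}{\bar N}\,Q\le324\,M\cE Q .
\end{align*}
Here we used $(N_j+x_j)/(\bar N+x_j)\le N_1/\bar N\le\min\{N_1,K\}\le2M$.

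\emph{The second term.} Lemma \ref{Ulem} gives $|g_j-g|\le\sqrt{R_j}+|g-\bar U_j|$. Therefore
\[
\sum_j\bE\Big[\frac{x_j}{N_j+x_j}(g_j-g)^2\Big]\le(3+1)^2\cE .
\]
Since $\sum_jx_j(g_j-g)=0$, we may subtract any one function $H_0$ from all the $H_j$. With $\omega_j=x_j(N_j+x_j)$, we get $S_2^2\le16\,\cE\sum_j\bE\,\omega_j(H_j-H_0)^2$. We claim that $H_0$ can be chosen with
\begin{equation}\label{claim}
\sum_j\bE\,\omega_j(H_j-H_0)^2\le408\,MQ .
\end{equation}
If $M=N_1$, take $H_0=0$ and use \eqref{mom}.

Otherwise $M=N-N_1<N_1$. Take $H_0=H_1$ where $x_j\le N$ for all $j\ge2$, and $H_0=0$ elsewhere. Let $\sigma_j=Nx_j^2/(N+x_j)$. If $x_j\le N$, then $2\omega_j\le N_j^2+6\sigma_j$. If $x_j>N$, then
\[
\omega_1\le3N_1^2+4(x_1-N_1)^2\le6\sigma_j+4(x_1-N_1)^2 .
\]
So everywhere
\begin{equation}\label{pt}
\sum_j\omega_j(H_j-H_0)^2\le2\sum_{j\ge2}\omega_jH_j^2+H_1^2\Big[4(x_1-N_1)^2+\sum_{j\ge2}(N_j^2+6\sigma_j)\Big].
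\end{equation}
For $j\ge2$, apply $\bE[(x_j-N_j)\phi]=\bE\,\partial_j\phi$ to $\phi=Nx_jH_1^2/(N+x_j)$. This yields
\[
\bE\,\sigma_jH_1^2\le\bE\Big[\frac{Nx_j}{N+x_j}\,|H_1|\,\big((N_j+1)|H_1|+2|\partial_jH_1|\big)\Big].
\]
By Cauchy--Schwarz,
\[
\bE\,\sigma_jH_1^2\le2(N_j+1)^2\,\bE H_1^2+8\,\bE\frac{N(\partial_jH_1)^2}{N+x_j}\le8N_j^2\,\bE H_1^2+8KQ_{1j}.
\]
Now $\bE H_1^2\le8Q_{11}/N_1$ by \eqref{mom}, while $\sum_{j\ge2}N_j^2\le MN_1$ and $K\le2M$. So the mean of \eqref{pt} is at most
\[
16M\sum_{j\ge2}Q_{jj}+(16+392M)Q_{11}+96M\sum_{j\ge2}Q_{1j},
\]
which proves \eqref{claim}.

Adding the three terms,
\[
\big(\bE[g\,\cA h]\big)^2\le\big(1+\sqrt{16\cdot408}+18\big)^2M\cE Q\le9961\,M\cE\,\bE(\cA h)^2 .
\]
It remains to see that the functions $\cA h$ are dense among the centered functions in $L^2$. Suppose $\phi\in L^2$ is orthogonal to all of them. By elliptic regularity, $\phi$ is smooth and $\cA\phi=0$. Multiplying by $\zeta^2\phi$, for a smooth compactly supported $\zeta$, and integrating by parts gives
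\[
\sum_j\bE\frac{\zeta^2(\partial_j\phi)^2}{\bar N+x_j}\le4\sum_j\bE\frac{\phi^2(\partial_j\zeta)^2}{\bar N+x_j}.
\]
Take $\zeta=\zeta_0(n^{-1}\log x)$, where $\zeta_0=1$ near the origin, and let $n\to\infty$. The right side tends to zero, so $\phi$ is constant.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Let $f$ be a bounded function of $\eta$, and draw the root at random as after Lemma \ref{law}. Then
\[
\Var f=\bE\Var(f\mid\theta,T)+\int\Var_wF(T)\,d\pi+\Var_\pi g .
\]
Given $(\theta,T)$ the rows are independent. By the Efron--Stein inequality, and since conditioning lowers mean variance, the first term is at most $\cE(f)$. The second is at most $4\cE(f)$ by Propositions \ref{treeP} and \ref{energy}. So $\Var f\le(5+9961M)\cE(f)$.

Now let $f$ be a bounded function of $u$. The blocks of points are independent given $\eta$, so $\bE\Var(f\mid\eta)\le\cE(f)$ in the same way. Each $P_k$ is self-adjoint and preserves functions of $\eta$, so it commutes with $\bE[\,\cdot\mid\eta]$. Hence $\cE(\bE[f\mid\eta])\le\cE(f)$. Bounded functions are dense, so $\tau\le6+9961M\le10^4M$.
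\end{proof}

\section{The lower bound}\label{lower}

One update can move many coordinates of $v^r$ at once. The next lemma shows that coordinates far from the updated category in the tree move little. For a set or path $\gamma$, write $N(\gamma)=\sum_{k\in\gamma}N_k$.

\begin{lem}\label{move}
Let $\Phi$ have roots $c$ and $r$. For $m\in\Phi_c$, let $\gamma_m$ be the path from $m$ to $c$, endpoints included. For any $\lambda_\ell\in[0,1]$,
\[
\bE_{\theta,\Phi}\sum_\ell\lambda_\ell\big(\sqrt{\theta_\ell}-\sqrt{v^r_\ell}\big)^2
\le\frac12\sum_{m\in\Phi_c}\frac{\lambda_m\theta_m}{N(\gamma_m)^2}
+\frac1{2\theta(\Phi_r)}\Big(\sum_{m\in\Phi_c}\frac{\theta_m}{N(\gamma_m)}\Big)^2 .
\]
\end{lem}

\begin{proof}
Put $y_\ell=\theta_r/D(\ell,r)$ and $t_\ell=\log(\theta_\ell/y_\ell)$. Then $t_\ell\ge0$, with equality on $\Phi_r$. Let $\theta(t)\in\Delta$ be proportional to $\max\{e^{-t}\theta,y\}$. This is a feasible curve from $\theta$ to $v^r$.

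Let $s(t)=\sum_{\ell:\,t_\ell>t}\theta_\ell(t)$. The derivative of $\log\theta_\ell(t)$ is $-(1-s)$ before $t_\ell$ and $s$ afterwards. In particular $1-s\ge\theta(\Phi_r)$. Write the minimum of $\theta_\ell(t)$ as $\theta^*_\ell=\theta_\ell e^{-\epsilon_\ell}$. Minkowski's inequality gives
\[
\big\|\sqrt{v^r}-\sqrt{\theta^*}\big\|_2\le\frac12\int_0^\infty s\sqrt{1-s}\,dt\le\frac{\sum_\ell\theta_\ell\epsilon_\ell}{2\sqrt{\theta(\Phi_r)}},
\]
because $\int s(1-s)\,dt=\sum_\ell(\theta_\ell-\theta_\ell^*)$. Both $\theta$ and $v^r$ dominate $\theta^*$, so
\[
\sum_\ell\lambda_\ell\big(\sqrt{\theta_\ell}-\sqrt{v^r_\ell}\big)^2
\le\frac14\sum_{m\in\Phi_c}\lambda_m\theta_m\epsilon_m^2+\frac{\big(\sum_{m\in\Phi_c}\theta_m\epsilon_m\big)^2}{4\theta(\Phi_r)} .
\]
It is enough to show that $\bP(\epsilon_m\ge a)\le e^{-aN(\gamma_m)}$, since then $\bE\epsilon_m^2\le2/N(\gamma_m)^2$.

Define $y'$ like $y$, but using only paths that avoid $\gamma_m$, with $y'=0$ on $\gamma_m$. The curve built from $y'$ does not depend on the rows in $\gamma_m$. It agrees with $\theta(t)$ for $t\le t_m$. Indeed $t_k\ge t_m$ for $k\in\gamma_m$, because $y$ is feasible and the edges of $\gamma_m$ are tight at $\theta$. So if the minimal path from $\ell$ meets $k\in\gamma_m$, then $y_\ell=y_k/D(\ell,k)\le e^{-t}\theta_\ell$.

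Along the new curve the $m$th coordinate decreases strictly to zero. Let $\vartheta$ be its point with $\vartheta_m=e^{-a}\theta_m$. Then $\vartheta\ge e^{-a}\theta$, with equality on $\gamma_m$. If $\epsilon_m\ge a$, then $\vartheta$ is feasible. Given the rows outside $\gamma_m$, the constraints of the rows $k\in\gamma_m$ hold at $\vartheta$ independently, with probabilities $\bE e^{-G_k(e^a-1)}\le e^{-aN_k}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Put $p_k=N_k/N$, $q=\sum_kp_k^2$ and $\lambda_k=p_k/(p_k+q)$. We use the test functions $f_{r\ell}=\sqrt{\lambda_\ell v_\ell^r}$. Then $\tau\ge V/W$, where
\[
V=\sum_{r,\ell}p_r\Var f_{r\ell},\qquad W=\sum_{r,\ell}p_r\,\cE(f_{r\ell}).
\]

\emph{The variance.} Let $X\sim\Beta(a,n-a)$ with $a\ge1$. Then
\[
\operatorname{Cov}(\sqrt X,X)=\frac{(n-a)\,\bE\sqrt X}{n(2n+1)},\qquad
(\bE\sqrt X)^2\ge\frac{(\bE X)^3}{\bE X^2}\ge\frac{a(n+1)}{2n^2}.
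\]
So $\Var\sqrt X\ge\operatorname{Cov}(\sqrt X,X)^2/\Var X\ge(n-a)/(8n^2)$. By Lemma \ref{law}, $v^r_\ell$ has such a law with $n=N+1$, and $n-a\ge N/2$ when $\ell\ge2$. Thus $\Var\sqrt{v_\ell^r}\ge1/(36N)$ for $\ell\ge2$.

Since $p_1$ is largest, $\sum_{\ell\ge2}p_\ell^2\le q(1-p_1)$. Cauchy--Schwarz then gives $\sum_{\ell\ge2}\lambda_\ell\ge(1-p_1)/(2q)$. Hence
\begin{equation}\label{V}
V\ge\frac{N-N_1}{72\,qN^2}.
\end{equation}

\emph{The Dirichlet form.} Updating $r$ does not change $v^r$. For $c\ne r$, use the notation of Lemma \ref{hardy}. The conditional variance of a function $\phi(S)$ is $\bE[(\phi(S)-\phi(S'))^2;S'\ge S]$. This only increases if $S'$ is drawn conditionally on $S'\ge S$, that is, if the new row is free at $v^r$. Apply Lemma \ref{law}, and sum over the head of the edge leaving $c$, which gives a factor $\theta(\Phi_r)$. By Lemma \ref{move}, $W\le(W_1+W_2)/2$, where
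\begin{align*}
W_1&=\int\sum_c\sum_{\Phi\in\bF_c}w(\Phi)\,(1-\theta(\Phi_c))\sum_{m\in\Phi_c}\frac{\lambda_m\theta_m}{N(\gamma_m)^2}\,d\pi,\\
W_2&=\int\sum_c\sum_{\Phi\in\bF_c}w(\Phi)\sum_{m,m'\in\Phi_c}\frac{\theta_m\theta_{m'}}{N(\gamma_m)N(\gamma_{m'})}\,d\pi .
\end{align*}
Write $\theta^\gamma=\prod_{k\in\gamma}\theta_k$, and similarly $p^\gamma$.

In $W_1$, fix the path $\gamma=\gamma_m$ and contract it. By \eqref{one}, the sum of $w(\Phi)(1-\theta(\Phi_c))\theta_m$ is at most $\theta^\gamma$, whose mean is at most $p^\gamma$. Use $\lambda_m\le p_m/q$. Averaging over the orderings of a path with $i$ vertices replaces $p_m$ by $N(\gamma)/(iN)$. Since $1/N(\gamma)\le i^{-2}\sum_{k\in\gamma}1/N_k$,
\[
W_1\le\frac1{qN}\sum_{i\ge1}\ \sum_{|\gamma|=i}\frac{p^\gamma}{iN(\gamma)}
\le\frac1{qN}\sum_{i\ge1}\frac1{i^2}\sum_k\frac{p_k}{N_k}\le\frac{2K}{qN^2}.
\]

In $W_2$, fix $\gamma=\gamma_m$ and $\gamma'=\gamma_{m'}$. Let $Y$ be their union and $a$ their first common vertex. The edges of $Y$, together with $\theta_m\theta_{m'}$, have weight $\theta^Y\theta_a$. By the Cayley formula, the other edges have total weight $\sum_{r\notin Y}(\theta(Y)+\theta_r)\le1+K\theta(Y)$. The Dirichlet moments satisfy
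\[
\int\theta^Y\theta_a\,d\pi\le2p^Yp_a,\qquad\int\theta^Y\theta_a\,\theta(Y)\,d\pi\le6p^Yp_a\frac{N(Y)}N .
\]
Use $N(\gamma')\ge N_c$ with the first moment. With the second, use $N(Y)\le N(\gamma)+N(\gamma')$ and the symmetry between the two paths. We obtain
\[
W_2\le\sum_{\gamma,\gamma'}\frac{p^Yp_a}{N(\gamma)}\Big(\frac2{N_c}+\frac{12K}N\Big).
\]
A pair $(\gamma,\gamma')$ is specified by $\gamma$, the possibly empty sequence $\gamma'\setminus\gamma$, and $a\in\gamma$. The sum of $p_a/N(\gamma)$ over $a$ is $1/N$, and $\sum_cp_c/N_c=K/N$. So $W_2\le14KJ/N^2$, where $J$ is the total $p$-weight of ordered pairs of disjoint, possibly empty, sequences without repeats:
\[
J=\sum_{i\ge0}(i+1)!\,e_i(p)=\int_0^\infty t\prod_k(1+tp_k)e^{-tp_k}\,dt .
\]
The function $(z-\log(1+z))/z^2$ decreases and $p_k\le\sqrt q$. So the product is at most $(1+t\sqrt q)e^{-t\sqrt q}$, and $J\le3/q$.

Altogether $W\le22K/(qN^2)$. With \eqref{V}, this gives $\tau\ge(N-N_1)/(1584K)$.
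\end{proof}

\section{Problems with many categories}\label{many}

We now return to Wasserstein distance, for the metric $\max_n\frac12\|u_n-u'_n\|_1$. The sampler of \cite{JGED} starts from a point $\theta\in\Delta$, by drawing $u$ uniformly among the configurations for which $\theta$ is feasible. Call this law $\mu_\theta$, and let $L(\theta)=N!\prod_k(\theta_k^{N_k}/N_k!)$.

\begin{prop}\label{wass}
For the random scan and every $\theta\in\Delta$,
\[
\cW_1(\mu_\theta P^{Kt},\nu)\le\|\mu_\theta P^{Kt}-\nu\|_{TV}\le\frac1{2\sqrt{L(\theta)}}\exp\Big(-\frac t{10^4M}\Big),
\]
while
\[
\liminf_{t\to\infty}\Big(\sup_u\cW_1(P^{Kt}(u,\cdot),\nu)\Big)^{1/t}\ge1-\frac{1600K}{N-N_1}.
\]
For $t$ sweeps of the deterministic scan, in any order, the upper bound holds with $2K^2M$ in place of $M$.
\end{prop}

\begin{proof}
By Lemma \ref{law}, $\theta$ is feasible with $\nu$-probability $L(\theta)$. So $d\mu_\theta/d\nu$ has $L^2$ norm $L(\theta)^{-1/2}$. The operator $P$ is positive semidefinite, with norm $1-1/(K\tau)$ on centered functions. The metric has diameter at most one, and the first claim follows.

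For a centered Lipschitz $f$ of norm one, Jensen's inequality for the spectral measure gives
\[
(1-\cE(f)/K)^n\le\langle f,P^nf\rangle\le\operatorname{Lip}(f)\sup_u\cW_1(P^n(u,\cdot),\nu).
\]
Lipschitz functions are dense, so the lower limit is at least $(1-1/(K\tau))^K\ge1-1/\tau$.

For the last claim, number the updates in the order they are applied to a centered $f$. Put $f_0=f$ and $f_k=P_kf_{k-1}$. Then $\sum_k\|f_k-f_{k-1}\|^2=\|f\|^2-\|f_K\|^2$, so
\[
\cE_k(f)\le\|f-f_k\|^2\le K(\|f\|^2-\|f_K\|^2).
\]
Summing over $k$ gives $\|f_K\|^2\le(1-1/(K^2\tau))\|f\|^2$.
\end{proof}

\begin{eg}[Equal counts]
Suppose every category has $n$ observations, as in the simulations of \cite[Section 3.4]{JGED}. Then $n/3200\le\tau\le10^4n$ for every $K$. Estimate a lower probability by averaging $\mathbf 1\{\mathcal F(u)\subset\Sigma\}$ over $t$ stationary sweeps of the random scan. The variance is at most $\tau/(2t)=O(n/t)$, whatever $\Sigma$ and $K$ may be.
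\end{eg}

\begin{eg}[No repeats]
Diaconis and Wang raise problems with far more possible outcomes than observations, such as shuffles of a deck of cards. There one expects every observed outcome to occur once. Then $K=N$ and $\tau\le10^4$ for every sample size. This concerns the sampler on the occupied categories. It says nothing about the cost of adding the empty ones.
\end{eg}

Theorem \ref{main} leaves the following open.

\begin{q}
Can the factor $K^2$ for the deterministic scan be removed?
\end{q}

\begin{q}
What is the order of $\tau$ when a few large counts sit among many small ones, so that $N_1/\bar N$ is large?
\end{q}

\section{A bit of history}

The two-category recursion is Letac's donkey walk \cite{L}. The contraction bound at rate $\rho$ is in \cite[Appendix C]{JGED}, and its sharpness is the result of \cite{DW}. We know of no published rate for $K\ge3$. Dempster \cite{D72} found the Dirichlet law of $v^r$ and the formula $L(\theta)$ for the probability that $\theta$ is feasible. The description by cycles and minimal paths is from \cite{JGED}.

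Several tools used here are borrowed. The change of variables along a shortest-path tree with a random root, as in Lemma \ref{law}, appears for the random assignment problem in Mordant \cite{M}. Revealing the edges of a random tree in random order is Pitman's construction \cite{P99}. The passage from \eqref{local} to Proposition \ref{treeP} is the martingale method, in the local-to-global form of \cite{CFJMYZ}. The duality in Proposition \ref{macro} follows the pattern of Stein's method. The comparison of scans in Proposition \ref{wass} is standard, see \cite{GM}.

\end{document}
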